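# The Complexity of Optimal Context-Aware Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-aware local differential privacy (LDP) gives each ordered pair of the $k$ data symbols its own privacy level, recorded in a matrix $E$. Acharya, Bonawitz, Kairouz, Ramage and Sun left open whether optimal schemes have a simple description for all $E$. We study this question for arbitrary workloads of linear queries and show that the answer depends on symmetry.

For symmetric $E$, a semidefinite program yields a scheme with at most twice the target error and $O(\log k)$ times the optimal number of users, for every workload. The scheme is exactly $E$-LDP for bounded, block-structured and doubling metrics, and is $O(\log k)E$-LDP for every metric. For asymmetric $E$, even with all entries at most one, the sample complexity is NP-hard to approximate within any constant. Unless NP has quasi-polynomial algorithms, it cannot be approximated within $2^{(\log k)^{1-\delta}}$, even if privacy and accuracy are relaxed by the same factor.

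We also determine which positive finite matrices admit a universally optimal scheme. Finally, we prove that the minimax earth mover's error under geo-indistinguishability is $\Theta(n^{-1/6})$, while the planar Laplace mechanism has error $\Omega(n^{-1/8})$.

## 1 Introduction

Local differential privacy [1, 2] asks that any two inputs be equally hard to distinguish. Applications often need less. A location service may have to hide the street but not the city, and a survey may have to hide a "yes" but not a "no". Context-aware LDP [3] expresses such requirements by a matrix of pairwise privacy levels. Symmetric matrices give metric privacy [4, 5], including geo-indistinguishability [6]. Asymmetric matrices give one-sided guarantees [3, 7].

To use this flexibility, a designer must be able to turn a matrix and a statistical task into a good scheme. Acharya et al. [3] did this for binary domains, and for distribution estimation under two families of matrices. They left the general case open. This work treats general matrices and general linear queries, a class that includes frequencies, range counts and marginals. We give an efficient near-optimal construction for symmetric matrices and show that, under a standard complexity assumption, asymmetric matrices admit none.

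### 1.1 Related work

Under classical $\varepsilon$-LDP with small $\varepsilon$, Edmonds, Nikolov and Ullman [8] characterized the non-interactive sample complexity of linear queries by the approximate $\gamma_2$ norm. This is the closest precedent for our positive result. For metric LDP, Xiang, Ding, He and Zhou [9] posed the design problem for general workloads as a non-convex optimization over Laplace matrix mechanisms. They noted its difficulty and solved special cases. Optimal rates for distribution estimation are known in the block-structured and high-low models [3], and the exact trade-off is known for utility-optimized LDP [10].

Universally optimal schemes exist for binary domains [3, 11], and impossibility results are known for symmetric constraints on larger domains [12, 13]. A recent preprint [14] proves constant-factor hardness of maximizing multi-hypothesis testing utilities under classical LDP. Our hardness result concerns sample complexity, has an almost polynomial gap, and separates asymmetric from symmetric privacy.

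We use several known ideas. The passage from two-point bounds to affine estimators goes back to Donoho and Liu [15]. Gaussian rounding against symmetric constraints follows Nemirovski, Roos and Terlaky [16]. Averaging $\chi^2$ divergences over perturbations is standard in local privacy [17, 18]. Our reduction uses a two-prover zero-knowledge game of the kind introduced by Dwork, Feige, Kilian, Naor and Safra [19]. Feige and Kilian [20] used zero knowledge to prove hardness of covering problems, and the collision bound in Section 5.3 follows Dinur and Steurer [21].

### 1.2 Our contributions

Our main result consists of Theorems 2 and 3.

Theorem 2 shows that under a symmetric matrix the sample complexity is governed by a Lipschitz factorization norm of the workload on the hardest ball of constant radius. In the corresponding scheme, each user sends a coarse private location, a random index and one bit. This takes $O(\log k)$ bits and no public randomness.

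Theorem 3 shows that asymmetric matrices admit no comparable efficiently computable characterization. The reason is structural. A directed cycle has a universally optimal scheme, and no other positive finite matrix does (Theorem 1). When many cycles share one symbol, a scheme must couple their optimal outputs. Choosing this coupling encodes Label Cover.

Theorem 4 applies the scheme of Theorem 2 to geolocation. At a fixed privacy level, learning a planar distribution to earth mover's distance $\alpha$ takes $\Theta(\alpha^{-6})$ users. The standard planar Laplace mechanism needs $\Omega(\alpha^{-8})$ users, whatever estimator follows it.

### 1.3 Organization

Section 2 fixes notation. Section 3 classifies universally optimal schemes. Sections 4 and 5 treat symmetric and asymmetric matrices, and Section 6 treats geo-indistinguishability. Section 7 lists what remains open. Two proofs are deferred to the appendices.

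## 2 Preliminaries

Let $\mathcal X=[k]$ with $k\ge2$, and let $E=(\varepsilon_{x,x'})$ have entries in $[0,\infty]$. The letter $C$ denotes absolute constants.

**Definition 1 (Context-aware LDP [3]).** A channel $Q$ is *$E$-LDP* if $Q(S\mid x)\le e^{\varepsilon_{x,x'}}Q(S\mid x')$ for all $x,x'$ and all events $S$. An infinite entry imposes no constraint.

Regard $\varepsilon_{x,x'}$ as the length of an arc $x\to x'$. Constraints compose along paths, so we always take $E$ to be its own matrix of shortest-path distances. A weighted directed graph *generates* its shortest-path matrix. For symmetric $E$ we write $d(x,x')=\varepsilon_{x,x'}$.

The *profile* of an output $y$ is the vector $q_y=Q(y\mid\cdot)$. An $E$-LDP channel is thus a decomposition $\sum_yq_y=\mathbf 1$ within the cone
$$K_E=\{q\ge0:\ q(x)\le e^{\varepsilon_{x,x'}}q(x')\ \text{for all }x,x'\}.$$
For continuous outputs, read densities and integrals.

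**Linear queries.** There are $n$ users, holding independent samples from an unknown distribution $p$. User $t$ sends one message through an $E$-LDP channel $Q_t$. In a *non-interactive* protocol, $Q_t$ may depend on public randomness. In a *sequential* protocol it may also depend on earlier messages.

A *workload* $W$ is a list of functions $w_1,\dots,w_m:\mathcal X\to\mathbb R$. A protocol with outputs $\hat\theta_1,\dots,\hat\theta_m$ is *$\alpha$-accurate* if
$$\max_p\max_i\ \mathbb E\big(\hat\theta_i-\langle w_i,p\rangle\big)^2\le\alpha^2 .$$
Medians of $O(\log m)$ repetitions then make all answers accurate simultaneously. Let $n(W,\alpha,E)$ and $n^{\rm seq}(W,\alpha,E)$ be the least numbers of users in $\alpha$-accurate non-interactive and sequential protocols.

We call $W$ *normalized* if its values lie in $[0,1]$ and some query attains both $0$ and $1$. Any non-constant workload can be normalized by shifting the queries and rescaling $W$ and $\alpha$ together.

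**Lemma 1.** *Let $P,P'$ be the laws of the transcript of a sequential protocol under $p,p'$. Then*
$$\mathrm{KL}(P\|P')\le\sum_{t=1}^n\mathbb E_P\sum_y\frac{\langle p-p',q_{t,y}\rangle^2}{\langle p',q_{t,y}\rangle},\tag{1}$$
*where $q_{t,y}$ are the profiles of $Q_t$. If the protocol is $\alpha$-accurate and $\mathrm{KL}(P\|P')\le1/2$, then $|\langle w_i,p-p'\rangle|\le3\alpha$ for all $i$.*

*Proof.* Inequality (1) follows from the chain rule and $\mathrm{KL}\le\chi^2$. For the second claim, Pinsker's inequality gives $\int\min(dP,dP')\ge1/2$. The two squared errors always sum to at least $\langle w_i,p-p'\rangle^2/2$. Hence $2\alpha^2\ge\langle w_i,p-p'\rangle^2/4$. ∎

## 3 Universally Optimal Schemes

An $E$-LDP channel is *universally optimal* if every $E$-LDP channel is a post-processing of it. Such a channel maximizes every utility that obeys data processing.

**Theorem 1.** *Suppose that the off-diagonal entries of $E$ are positive and finite. A universally optimal channel exists if and only if $E$ is generated by a directed cycle through all $k$ symbols.*

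The proof is in Appendix A. Every binary matrix is generated by a cycle of length two, which explains the binary optimality theorem of [3]. On a longer cycle the optimal channel has one output for each arc. The profile of that output makes the constraints on all other arcs tight.

## 4 Linear Queries under Symmetric Matrices

Let $E$ be symmetric, fix $r\ge1$, and put $B_z=\{x:d(x,z)\le r+1\}$.

**Definition 2.** Let $\gamma_z(W,b)$ be the least value of $\max_i\|u_i\|$ over Euclidean vectors $(u_i)_{i\le m}$ and $(v_x)_{x\in B_z}$ such that, for all $i$ and all $x,x'\in B_z$,
$$|w_i(x)-\langle u_i,v_x\rangle|\le b,\qquad\|v_x\|\le1,\qquad\|v_x-v_{x'}\|\le d(x,x').\tag{2}$$
It is infinite if no such vectors exist. Set $\Gamma_r(W,b)=\max_z\gamma_z(W,b)$.

The constraints are linear in the Gram matrix of the vectors. So $\gamma_z^2$ is the value of a semidefinite program of polynomial size.

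**Definition 3.** For $c,\lambda\ge1$, a *$(c,r,\lambda)$-locator* is a $(c/2)E$-LDP channel $L$ from $\mathcal X$ to $\mathcal X$ whose output is within distance $r$ of its input with probability at least $1/\lambda$, for every input.

**Theorem 2.** *Let $E$ be symmetric, let $W$ be normalized, and let $0<\alpha\le1/10$. For every $r\ge 1$,*
$$n(W,\alpha,E)\ge\frac{\Gamma_r(W,3\alpha/2)^2}{Ce^{2r}\alpha^2},\qquad n^{\rm seq}(W,\alpha,E)\ge\frac{\Gamma_r(W,5k\alpha)^2}{Ce^{2r}\alpha^2}.$$
*If $E$ has a $(c,r,\lambda)$-locator, then*
$$n(W,2\alpha,cE)\le C\lambda^4\log k\cdot\frac{\Gamma_r(W,3\alpha/2)^2}{\alpha^2}.$$
*A protocol attaining the last bound can be built from the locator in randomized polynomial time. It uses $O(\log k)$ bits per user and no public randomness.*

As usual, running times assume that semidefinite programs are solved to a prescribed numerical precision. The locators we need come from the exponential mechanism [22].

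**Proposition 1.**

1. *If all finite entries of $E$ are at most $r$, there is a $(1,r,1)$-locator.*
2. *If every ball is covered by $\Lambda$ balls of half its radius, there is a $(1,r,2)$-locator with $r$ depending only on $\Lambda$.*
3. *Every symmetric $E$ has a $(4\ln k,1,2)$-locator.*

*Proof.* For part 1, output a fixed representative of the class of points at finite distance from $x$.

For the other parts take $L(z\mid x)\propto e^{-c\,d(x,z)/4}$ on a fixed set of centers. Replacing $x$ by $x'$ changes the numerator and the normalizer by factors of at most $e^{c\,d(x,x')/4}$ each. So $L$ is $(c/2)E$-LDP.

In part 2, let the centers be a maximal set with pairwise distances greater than one. The normalizer is at least $e^{-1/4}$. At most $(Cs)^{\log_2\Lambda}$ centers lie within distance $s\ge1$ of $x$. For large enough $r=r(\Lambda)$, the centers beyond distance $r$ therefore have total weight at most $e^{-1/4}/2$.

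In part 3, let every point be a center. The point $x$ has weight one, and the points beyond distance one have total weight at most one. ∎

**Corollary 1.** *For $E,W,\alpha$ as in Theorem 2, a randomized polynomial-time algorithm outputs a number $\hat n\le O(\log k)\,n(W,\alpha,E)$ and a $2\alpha$-accurate protocol with $\hat n$ users. The protocol is $E$-LDP if the finite entries of $E$ are bounded by a constant, or if the doubling constant $\Lambda$ is bounded. In all other cases it is $O(\log k)E$-LDP.*

The first case includes block-structured LDP with $\varepsilon=O(1)$. The second includes geo-indistinguishability on any finite set of locations, at any privacy level.

### 4.1 Achievability using a locator

Revealing the cell of a fixed partition would violate privacy across cell boundaries. We use the locator instead and correct for its errors by a partition of unity.

**Lemma 2.** *Let $L$ be a $(c,r,\lambda)$-locator, and put $\beta=1/(16\lambda^2)$. There are functions $\psi_z\ge0$, vanishing outside $B_z$, with*
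$$\sum_zL(z\mid x)\psi_z(x)=1\quad\text{for all }x,\tag{3}$$
*and with the following property. Let $f_{z,j}:B_z\to[-1,1]$ be any $1$-Lipschitz functions. On input $x$, draw $Z\sim L(\cdot\mid x)$ and an independent seed $J$. Then draw a sign $S$ with mean $\beta\psi_Z(x)f_{Z,J}(x)$, read as zero outside $B_Z$. The channel $x\mapsto(Z,J,S)$ is $cE$-LDP.*

*Proof.* Define
$$\tau_z(x)=\min\{1,(r+1-d(x,z))_+\},\qquad M(x)=\sum_zL(z\mid x)\tau_z(x),\qquad\psi_z=\tau_z/M .$$
Then $M\ge1/\lambda$, $\psi_z\le\lambda$, and (3) holds.

Each $\tau_z$ is $1$-Lipschitz, and the total variation distance between $L(\cdot\mid x)$ and $L(\cdot\mid x')$ is at most $c\,d(x,x')/2$. So $M$ is $2c$-Lipschitz and $\psi_z$ is $3c\lambda^2$-Lipschitz. It follows that $\psi_zf_{z,j}$ is $4c\lambda^2$-Lipschitz on $B_z$. The same holds on all of $\mathcal X$, because $|\psi_z(x)f_{z,j}(x)|\le|\psi_z(x)-\psi_z(x')|$ when $x'\notin B_z$.

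The mean of $S$ is therefore $(c/4)$-Lipschitz and has absolute value at most $1/16$. The logarithm of the probability of either sign is then $(c/2)$-Lipschitz. Composing with $L$ proves the claim. ∎

*Proof of the upper bound in Theorem 2.* Write $\Gamma=\Gamma_r(W,3\alpha/2)$ and assume it is finite. For each $z$, solve (2) to obtain vectors $u_{z,i}$ and $v_{z,x}$. After projecting onto the span of the $v_{z,x}$, we may assume that they lie in $\mathbb R^k$.

Put $T=\sqrt{2\ln(128k^3)}$. Draw standard Gaussian vectors $G_{z,1},\dots,G_{z,16k}\in\mathbb R^k$, and set
$$f_{z,j}(x)=\frac{\langle G_{z,j},v_{z,x}\rangle}{T},\qquad\Sigma_z=\frac1{16k}\sum_jG_{z,j}G_{z,j}^{\top}.$$
Fix $z$. A union bound over at most $16k^3$ Gaussian tails shows that, with probability at least $3/4$, every $f_{z,j}$ is bounded by one and $1$-Lipschitz.

An $N\times k$ Gaussian matrix has smallest singular value at least $\sqrt N-\sqrt k-s$, except with probability $e^{-s^2/2}$ [23]. Taking $s=\sqrt k$ gives $\Sigma_z\succeq I/4$, except with probability $e^{-k/2}$. Both properties hold together with probability above $1/3$, and both can be checked. We resample until they hold and then fix the vectors.

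Each user applies Lemma 2 with $J$ uniform on $[16k]$. From a message $(Z,J,S)$ the server computes
$$g_i=\frac T\beta\,S\,\langle\Sigma_Z^{-1}u_{Z,i},G_{Z,J}\rangle .$$
Then
$$\mathbb E[g_i\mid x]=\sum_zL(z\mid x)\psi_z(x)\langle u_{z,i},v_{z,x}\rangle,\qquad\mathbb E[g_i^2\mid x]\le\frac{4T^2\Gamma^2}{\beta^2}.$$
By (2) and (3), the mean is within $3\alpha/2$ of $w_i(x)$. The average of $g_i$ over $n$ users thus has mean squared error at most $9\alpha^2/4+4T^2\Gamma^2/(\beta^2n)$. This is at most $4\alpha^2$ once $n\ge3T^2\Gamma^2/(\beta\alpha)^2$. Rounding $n$ up costs only a constant factor, since $\Gamma\ge1-3\alpha/2$. ∎

### 4.2 Lower bound

We extract a factorization from an arbitrary $\alpha$-accurate protocol with $n$ users. Fix $z$, and put $\rho=r+1$ and $B=B_z$.

**A bound without privacy.** Take two symbols on which some query equals $0$ and $1$. Give them masses $1/2\pm2\alpha$ under $p$ and the reversed masses under $p'$. The answers differ by $4\alpha$, and $\chi^2(p\|p')\le80\alpha^2$. Lemma 1 and data processing give
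$$n\alpha^2\ge1/160.\tag{4}$$

**The embedding.** Run the protocol, choose $t\in[n]$ uniformly, and draw a fresh $y\sim Q_t(\cdot\mid z)$. For a non-interactive protocol, the law of $(Q_t,y)$ does not depend on $p$. For a sequential protocol, run it with $p$ drawn from the Dirichlet$(3,\dots,3)$ prior on $B$.

In the $L^2$ space of this experiment, define
$$\phi_x=\frac{Q_t(y\mid x)}{Q_t(y\mid z)}\quad(x\in B),\qquad Vh=\sum_{x\in B}h_x\phi_x .$$
We have $\langle1,\phi_x\rangle=1$ and $e^{-\rho}\le\phi_x\le e^\rho$. Privacy also gives $|\phi_x-\phi_{x'}|\le\tanh(d(x,x')/2)\,(\phi_x+\phi_{x'})$. Consequently
$$\|\phi_x\|\le e^{\rho/2},\qquad\|\phi_x-\phi_{x'}\|\le e^{\rho/2}d(x,x').\tag{5}$$

**Claim 1.** *Let $A=3\alpha\sqrt{2ne^\rho}$. Let $b=3\alpha/2$ in the non-interactive case and $b=5k\alpha$ in the sequential case. For every $i$ and every $h\in\mathbb R^B$ with sum zero,*
$$\langle w_i,h\rangle\le b\|h\|_1+A\|Vh\|.$$

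*Proof.* In the non-interactive case, suppose that $\|h\|_1\le2$ and $\|Vh\|\le(2ne^\rho)^{-1/2}$. Then $h=p-p'$ for two distributions on $B$, and (1) is at most $ne^\rho\|Vh\|^2\le1/2$. Lemma 1 gives $\langle w_i,h\rangle\le3\alpha$. The claim follows by scaling $h$.

In the sequential case we use the van Trees inequality [24]. It gives $\langle w_i,h\rangle^2\le\alpha^2(I+I_0)$, where $I$ is the prior average of the transcript's Fisher information in direction $h$, and $I_0$ is the Fisher information of the prior in that direction. It applies because the prior density vanishes on the boundary of the simplex.

The chain rule gives $I\le ne^\rho\|Vh\|^2$. The score of the prior is $2\sum_xh_x/p_x$, and $\mathbb Ep_x^{-2}=(3|B|-1)(3|B|-2)/2$. By the triangle inequality in $L^2$, $\sqrt{I_0}\le5k\|h\|_1$. ∎

**The factorization.** We may assume $b<1$, since otherwise $\Gamma_r(W,b)=0$. Apply the Hahn–Banach theorem to the functional $(h,Vh)\mapsto\langle w_i,h\rangle$ and the norm $b\|\cdot\|_1+A\|\cdot\|$. It gives $e_i\in\mathbb R^B$ and $a_i\in L^2$ with $\|e_i\|_\infty\le b$ and $\|a_i\|\le A$, and a constant $\kappa_i$, such that
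$$w_i(x)=e_i(x)+\langle a_i,\phi_x\rangle+\kappa_i\qquad(x\in B).$$
Evaluating at $x=z$, where $\phi_z=1$, shows that $|\kappa_i|\le2+A$.

By (5), the vectors $v_x=e^{-\rho/2}\phi_x$ and $u_i=e^{\rho/2}(a_i+\kappa_i1)$ satisfy (2). Hence
$$\gamma_z(W,b)\le e^{\rho/2}(2A+2)\le Ce^{r}\alpha\sqrt n,$$
where the last step uses (4). Since $z$ was arbitrary, Theorem 2 follows. ∎

## 5 Linear Queries under Asymmetric Matrices

For $g\ge1$, the *$g$-gap problem* has input $(W,\alpha,E,N)$, where every entry of $gE$ is at most one. The task is to distinguish
$$n(W,\alpha,E)\le N\qquad\text{from}\qquad n^{\rm seq}(W,g\alpha,gE)\ge gN .$$

**Theorem 3.** *The $g$-gap problem is NP-hard for every constant $g$. For every $\delta\in(0,1)$ and $g=2^{(\log k)^{1-\delta}}$, it has no polynomial-time algorithm unless every problem in NP can be solved in quasi-polynomial time.*

For symmetric matrices, Theorem 2 solves this problem with $g=O(\log k)$.

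### 5.1 The instance

A *projection game* has question sets $U$ and $V$ and a distribution on pairs $(u,v)$. We call $u$ and $v$ adjacent if the pair has positive probability. Each $u$ has a label set $[R_u]$, and each adjacent pair has a map $\pi_{uv}:[R_u]\to\mathbb F_2^\ell$. The *value* of the game is the maximum of $\Pr[\pi_{uv}(y_u)=y_v]$ over all labelings $y$.

By the PCP theorem [25], there is an $\eta>0$ for which it is NP-hard to distinguish satisfiable 3CNF formulas from *$\eta$-unsatisfiable* ones, in which every assignment violates at least an $\eta$ fraction of the clauses. We may assume that each clause has three distinct variables.

The reduction must write down a workload without knowing a satisfying assignment. We therefore need a game in which the pairwise statistics of a random solution are known in advance.

**Lemma 3.** *From a formula with $M\ge2$ clauses and an integer $\ell\ge1$, one can construct in time $M^{O(\ell)}$ a projection game, together with distributions $\mu_{uu'}$ on $[R_u]\times[R_{u'}]$ for all $u,u'\in U$, such that:*

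1. *Each $\mu_{uu'}$ has uniform marginals, and each $\pi_{uv}$ maps the uniform distribution to the uniform distribution.*
2. *If $v$ is adjacent to both $u$ and $u'$, then $\pi_{uv}(b)=\pi_{u'v}(b')$ for all $(b,b')$ in the support of $\mu_{uu'}$.*
3. *If the formula is satisfiable, there is a random labeling $(Y_u)_{u\in U}$ with $(Y_u,Y_{u'})\sim\mu_{uu'}$ for all $u,u'$.*
4. *If the formula is $\eta$-unsatisfiable, the value is at most $s=2^{-\kappa\ell}$, where $\kappa>0$ is a constant.*

Appendix B gives a proof in the spirit of [19].

**The matrix.** We may take $g$ to be an integer. Put $\varepsilon=1/(2g)$. For each $u\in U$, create a directed cycle
$$o=x_{u,0}\to x_{u,1}\to\dots\to x_{u,R_u}=o$$
whose arcs have length $\varepsilon/R_u$. The cycles share only the symbol $o$. Let $k$ be the total number of symbols, and let $E$ be the matrix generated by this graph. Its entries are at most $2\varepsilon=1/g$.

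**The workload.** For each $v$, fix an adjacent question $u(v)$. There is one query for each $v\in V$ and each nontrivial character $\chi:\mathbb F_2^\ell\to\{\pm1\}$:
$$w_{v,\chi}(x_{u,a})=\mathbb E_{(b,b')\sim\mu_{u,u(v)}}\Big[\chi\big(\pi_{u(v)v}(b')\big)\Big(\mathbf 1\{b\le a\}-\frac a{R_u}\Big)\Big].\tag{6}$$
This is well defined at $o$, where it vanishes. Finally, set $\alpha=1/(10gk)$ and $N=4/(\varepsilon\alpha)^2$.

### 5.2 Achievability for satisfiable formulas

For a labeling $y$ of $U$, define $\sigma_y(x_{u,a})=\mathbf 1\{y_u\le a\}-a/R_u$. With $Y$ from part 3 of Lemma 3, let
$$Q(y\mid x)=\Pr[Y=y]\Big(1+\frac\varepsilon2\,\sigma_y(x)\Big).$$
Each $Y_u$ is uniform, so $\mathbb E\sigma_Y(x)=0$ and $Q$ is a channel.

Along an arc of cycle $u$, the function $\sigma_y$ decreases by at most $1/R_u$. Since $1+\varepsilon\sigma_y/2\ge1/2$, we obtain
$$Q(y\mid x_{u,a-1})\le(1+\varepsilon/R_u)\,Q(y\mid x_{u,a}).$$
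Thus $Q$ is $E$-LDP. Asymmetry is used here: no constraint limits the upward jump of $\sigma_y$ at $a=y_u$.

On seeing $y$, the server computes $(2/\varepsilon)\,\chi(\pi_{u(v)v}(y_{u(v)}))$. The character has mean zero under the law of $Y$. By (6), this estimate therefore has mean $w_{v,\chi}(x)$ on input $x$. Its square is $4/\varepsilon^2$, so averaging over users gives $n(W,\alpha,E)\le N$.

### 5.3 Lower bound for unsatisfiable formulas

Let $\delta_x$ be the point mass at $x$, and define
$$h_{v,\chi}=\mathbb E_{u\mid v}\sum_{a=1}^{R_u}\chi(\pi_{uv}(a))\,\big(\delta_{x_{u,a}}-\delta_{x_{u,a-1}}\big).$$
This vector has sum zero and entries in $[-2,2]$. By part 1 of Lemma 3,
$$w_{v,\chi}(x_{u,a})-w_{v,\chi}(x_{u,a-1})=\mathbb E\big[\chi(\pi_{u(v)v}(b'))\,\mathbf 1\{b=a\}\big].$$
Part 2 then gives
$$\langle w_{v,\chi},h_{v,\chi}\rangle=\mathbb E_{u\mid v}\,\mathbb E\big[\chi(\pi_{uv}(b))\,\chi(\pi_{u(v)v}(b'))\big]=1.\tag{7}$$
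In particular each query has range at least $1/k$. After normalizing $W$, the accuracy $g\alpha$ is thus at most $1/10$, as in Theorem 2.

The next claim says that every private profile acts as a strategy for the game.

**Claim 2.** *Suppose that the game has value at most $s$. Draw $v$ from its marginal distribution and $\chi$ uniformly from the nontrivial characters. Then every $q\in K_{gE}$ satisfies*
$$\mathbb E_{v,\chi}\langle h_{v,\chi},q\rangle^2\le2e^2s\,q(o)^2 .$$

*Proof.* All values of $q$ lie in $[q(o)/e,\ e\,q(o)]$. Let $\Delta_{u,a}=q(x_{u,a})-q(x_{u,a-1})$. Privacy gives
$$-\Delta_{u,a}\le\frac{g\varepsilon}{R_u}\,q(x_{u,a-1})\le\frac{e\,q(o)}{2R_u}.$$
The increments sum to zero around a cycle, so $\sum_a|\Delta_{u,a}|\le e\,q(o)$. Hence there are probability distributions $\nu_u$ on $[R_u]$ with $|\Delta_{u,a}|\le e\,q(o)\,\nu_u(a)$.

Let $P_v$ be the law of $\pi_{uv}(a)$ when $u$ is drawn given $v$ and $a\sim\nu_u$. Labeling each $u$ according to $\nu_u$, and each $v$ by a most likely value of $P_v$, shows that $\mathbb E_v\max_\tau P_v(\tau)\le s$.

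By Parseval's identity, the average of $\langle h_{v,\chi},q\rangle^2$ over all $2^\ell$ characters equals
$$\sum_{\tau\in\mathbb F_2^\ell}\Big(\mathbb E_{u\mid v}\sum_{a:\,\pi_{uv}(a)=\tau}\Delta_{u,a}\Big)^2\le e^2q(o)^2\sum_\tau P_v(\tau)^2\le e^2q(o)^2\max_\tau P_v(\tau).$$
Restricting to nontrivial characters at most doubles the average. ∎

*Proof of Theorem 3.* Suppose that the formula is $\eta$-unsatisfiable. Put $\alpha'=g\alpha=1/(10k)$, and consider an $\alpha'$-accurate sequential $gE$-LDP protocol with $n$ users.

Let $p_0$ be uniform, and let $p_{v,\chi}=p_0+4\alpha'h_{v,\chi}$. These are distributions because $8\alpha'\le1/k$. By (7) and Lemma 1, their transcript laws satisfy $\mathrm{KL}(P_0\|P_{v,\chi})>1/2$ for every $(v,\chi)$.

In (1), the expectation is under $P_0$ and does not depend on $(v,\chi)$. Also $\langle p_{v,\chi},q\rangle\ge q(o)/e$ for every profile $q$. Claim 2 therefore gives
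$$\frac12<\mathbb E_{v,\chi}\mathrm{KL}(P_0\|P_{v,\chi})\le\sum_t\mathbb E_{P_0}\sum_y32e^3\alpha'^2s\,q_{t,y}(o)\le650\,n\alpha'^2s .$$
Since $N=16g^4/\alpha'^2$, we obtain $n\ge gN$ whenever $s\le1/(21000\,g^5)$.

For constant $g$, a constant $\ell$ suffices, and the reduction takes polynomial time. For the second statement take $\ell=\lceil(\log M)^{2/\delta}\rceil$. Then $\log k=O(\ell\log M)=O(\ell^{1+\delta/2})$, so $\log g=o(\ell)$. The condition on $s$ holds for large $M$, and the reduction takes quasi-polynomial time. ∎

## 6 Distribution Estimation under Geo-Indistinguishability

Let $\mathcal X=[0,1]^2$ and $d(x,x')=\varepsilon|x-x'|$. Let $d_{\rm EM}$ be the earth mover's distance for the Euclidean metric. The *risk* of a protocol is $\sup_p\mathbb E\,d_{\rm EM}(\hat p,p)$, over all distributions on $\mathcal X$. The planar Laplace mechanism [6] outputs $y\in\mathbb R^2$ with density proportional to $e^{-\varepsilon|y-x|}$.

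**Theorem 4.** *Let $N=n\varepsilon^2(1+\varepsilon)^2$, and suppose that $N\ge(1+\varepsilon)^6$. Every sequential protocol has risk $\Omega(N^{-1/6})$. There is a non-interactive protocol with risk*
$$O\big(N^{-1/6}+n^{-1/2}\log^{3/2}(2+\varepsilon)\big).$$
*For fixed $\varepsilon$, the minimax risk is therefore $\Theta(n^{-1/6})$, while every estimator based on planar Laplace messages has risk $\Omega(n^{-1/8})$.*

### 6.1 Achievability using a locator

Part 2 of Proposition 1 and Lemma 2 apply unchanged to the square, with finitely many centers. They give $c=1$, $\lambda=2$ and an absolute constant $r$.

For each level $\ell$, let $\varphi_{\ell,a}$ be the bilinear hat functions on the grid of spacing $s_\ell=2^{-\ell}$. They are nonnegative and sum to one. The level-$\ell$ interpolant of a $1$-Lipschitz function has error $O(s_\ell)$. So the difference of two consecutive interpolants has coefficients $O(s_\ell)$ in the level-$\ell$ basis. Telescoping and Kantorovich duality give, for every $L$,
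$$d_{\rm EM}(p,p')\le Cs_L+C\sum_{\ell=0}^Ls_\ell\sum_a|\langle\varphi_{\ell,a},p-p'\rangle|.\tag{8}$$

The seed in Lemma 2 consists of a level $\ell\le L$, chosen with probability $\omega_\ell$, and independent uniform signs $\xi_a$. The user's function is $\eta_\ell\sum_a\xi_a\varphi_{\ell,a}$, where $\eta_\ell=\min\{1,\varepsilon s_\ell/3\}$. It is bounded by one and $1$-Lipschitz for $d$.

The server estimates $\varphi_{\ell,a}(x)$ by $S\xi_a/(\beta\eta_\ell\omega_\ell)$ if the user chose level $\ell$ and the support of $\varphi_{\ell,a}$ meets $B_Z$. Otherwise it uses zero. By (3), this estimate is unbiased.

At most $H_\ell=C\big(1+\frac1{(1+\varepsilon)s_\ell}\big)^2$ supports meet $B_Z$. After averaging over users, the variances at level $\ell$ thus sum to at most $CH_\ell/(n\omega_\ell\eta_\ell^2)$. There are $O(s_\ell^{-2})$ hats at this level. By Cauchy–Schwarz, $s_\ell$ times their expected total absolute error is at most $Ca_\ell/\sqrt{n\omega_\ell}$, where
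$$a_\ell=\frac{\sqrt{H_\ell}}{\eta_\ell}\le\begin{cases}C/(\varepsilon(1+\varepsilon)s_\ell^2),&\varepsilon s_\ell\le1,\\ C,&\varepsilon s_\ell>1.\end{cases}$$
The second case occurs for $O(\log(2+\varepsilon))$ levels. With $\omega_\ell\propto a_\ell^{2/3}$, the errors sum to at most
$$\frac C{\sqrt n}\Big(\sum_\ell a_\ell^{2/3}\Big)^{3/2}\le C\Big(\frac{4^L}{\sqrt N}+\frac{\log^{3/2}(2+\varepsilon)}{\sqrt n}\Big).$$
Let $\hat p$ be a distribution whose coefficients are closest to the estimates in the weighted norm of (8). This at most doubles the error in that norm. Choosing $2^L=\Theta(N^{1/6})$ proves the upper bound.

### 6.2 Lower bound

Divide the square into $M=h^{-2}$ cells of side $h\le1/(1+\varepsilon)$. On the horizontal midline of cell $j$, place points $x_{j,0},\dots,x_{j,3}$ at offsets $h/8,3h/8,5h/8,7h/8$. For $\theta\in\{\pm1\}^M$, define
$$p_\theta(x_{j,i})=\frac1{8M}\binom3i\Big(1+\frac{(-1)^i\theta_j}2\Big).$$
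The points are $h/4$-separated. So $d_{\rm EM}(p_\theta,p_{\theta'})$ is at least $h/(8M)$ times the Hamming distance between $\theta$ and $\theta'$.

For a profile $q$, put
$$D_jq=\sum_{i=0}^3(-1)^i\binom3iq(x_{j,i}),\qquad\bar q=\frac1M\sum_jq(x_{j,0}).$$
Then $\langle p_\theta,q\rangle\ge\bar q/e$ and $\sum_y\bar q_y=1$. Writing $\theta^j$ for $\theta$ with coordinate $j$ flipped, (1) gives
$$\frac1M\sum_j\mathrm{KL}(P_\theta\|P_{\theta^j})\le\frac{Cn}{M^3}\,\sup_q\frac{\sum_j(D_jq)^2}{\bar q^{\,2}},\tag{9}$$
where the supremum is over the nonzero profiles used by the protocol. If the right side is at most $1/2$, Assouad's lemma shows that every estimator of a uniform $\theta$ errs on at least $M/4$ coordinates in expectation. The risk is then $\Omega(h)$.

**General protocols.** Privacy gives $|D_jq|\le C\varepsilon h\,q(x_{j,0})$. At least $M/(C(1+\varepsilon)^2)$ of the points $x_{j',0}$ lie within Euclidean distance $2/(1+\varepsilon)$ of $x_{j,0}$. Hence $q(x_{j,0})\le C(1+\varepsilon)^2\bar q$, and
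$$\sum_j(D_jq)^2\le C\varepsilon^2(1+\varepsilon)^2h^2M\,\bar q^{\,2}.$$
So (9) is at most $CNh^6$. Take $1/h=\lceil C_0N^{1/6}\rceil$ for a large constant $C_0$.

**The planar Laplace mechanism.** Constants may now depend on $\varepsilon$. For the $O(1)$ cells within distance $h$ of the output $y$, we use $|D_jq_y|\le Ch\,\bar q_y$ as before.

On a cell at distance $\rho_j\ge h$ from $y$, the third derivatives of $q_y$ are at most $C(1+\rho_j^{-2})\bar q_y$. Since $D_j$ is a third difference, $|D_jq_y|\le Ch^3(1+\rho_j^{-2})\bar q_y$. Over these cells $\sum_j\rho_j^{-4}\le Ch^{-4}$, so in total $\sum_j(D_jq_y)^2\le Ch^2\bar q_y^{\,2}$.

Now (9) is at most $Cnh^8$, and we may take $h=\Theta(n^{-1/8})$. This completes the proof of Theorem 4. ∎

## 7 Conclusion

When all privacy levels are at most one, the sample complexity of linear queries can be approximated within $O(\log k)$ for symmetric matrices, up to a factor of two in accuracy. For asymmetric matrices it is hard to approximate within $2^{(\log k)^{1-\delta}}$. The positive result extends to doubling metrics with no loss in privacy.

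Two questions remain. For symmetric matrices with large entries and fast volume growth, our scheme loses a factor $O(\log k)$ in privacy, and we do not know whether this is necessary. Also, our hardness result uses a workload designed together with the matrix. It does not decide the complexity of the special case in which the queries are the $k$ symbol frequencies.

## A Proof of Theorem 1

**Sufficiency.** Let the cycle be $x_1\to\dots\to x_k\to x_{k+1}=x_1$, with arc lengths $\varepsilon_1,\dots,\varepsilon_k$. Consider the linear map from $q$ to the slacks $e^{\varepsilon_a}q(x_{a+1})-q(x_a)$. Its determinant is $\pm(e^{\sum_a\varepsilon_a}-1)$, so it is invertible.

Nonnegative slacks imply $q(x)\le e^{\sum_a\varepsilon_a}q(x)$, and hence $q\ge0$. Thus $K_E$ is generated by $k$ linearly independent vectors $q_a^*$. The slacks of $\mathbf 1$ are positive, so we can scale these vectors to have sum $\mathbf 1$. They then define a channel $Q^*$.

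The profiles of any $E$-LDP channel have the form $q_y=\sum_aT(y\mid a)q_a^*$ with $T\ge0$. Summing over $y$ and using linear independence gives $\sum_yT(y\mid a)=1$. So $T$ is the required post-processing.

**Necessity.** Let $Q^*$ be universally optimal, and let $e_1,\dots,e_N$ span the extreme rays of $K_E$. Write $\mu_je_j$ for the sum of the profiles of $Q^*$ that lie on ray $j$.

Any representation $\mathbf 1=\sum_jc_je_j$ with $c\ge0$ defines a channel, which must be a post-processing of $Q^*$. By extremality, only profiles on ray $j$ can contribute to its output $j$. So $c_j\le\mu_j$. Since $\sum_j\mu_je_j\le\mathbf 1$ pointwise, it follows that $c=\mu$. The representation is therefore unique.

The vector $\mathbf 1$ lies in the interior of $K_E$, so it has a representation with all $c_j>0$. A linear dependence among the $e_j$ would perturb this into a second representation. Hence $N=k$, and $K_E$ has exactly $k$ facets.

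The privacy inequalities already imply nonnegativity, so $k$ of them define $K_E$. Consider the corresponding $k$ arcs. If none of them left some nonempty proper set $S$, then $\mathbf 1_S$ would belong to $K_E$. This is impossible because all entries are finite. The arcs thus form a strongly connected graph on $k$ vertices with $k$ arcs, which is a directed cycle.

Finally, the cone determines the shortest-path matrix. Indeed, $e^{\varepsilon_{x,x'}}$ is the maximum of $q(x)/q(x')$ over nonzero $q\in K_E$, attained at $q=e^{\varepsilon_{\cdot,x'}}$. So the cycle generates $E$. ∎

## B Proof of Lemma 3

We first treat $\ell=1$. All arithmetic is over $\mathbb F_2$.

**The constraints.** Write each variable as a sum of three bits, its *shares*. The indicator that a literal is false is then a sum of three terms, each a share or the complement of a share. A clause holds exactly when the product of its three indicators is zero. Expanding the product gives $27$ monomials that must sum to zero. Each monomial involves one share of each variable in the clause.

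For each clause, introduce a $3\times27$ table of new bits and impose $30$ constraints:

- each column sums to the corresponding monomial;
- each row sums to zero.

Together these constraints imply the clause.

**The game.** Let $U$ be the set of constraints and $V$ the set of bits that occur in them. Choose $u$ uniformly, and choose $v$ uniformly among the bits of $u$. The labels of $u$ are its satisfying assignments, and $\pi_{uv}$ reads the bit $v$. Under a uniform label, every bit is uniform.

Let $\mu_{uu'}$ be the uniform distribution on joint solutions of $u$ and $u'$. Part 2 of the lemma is immediate.

**Parts 1 and 3.** Given a satisfying assignment, choose the shares uniformly subject to their sums. Then choose the tables independently and uniformly subject to their constraints. We show that the bits of any two constraints are uniform over the joint solutions of those two constraints.

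Two constraints involve at most two shares of any variable. The shares they involve are therefore uniform and independent.

Now condition on all shares. The two constraints involve at most two lines (rows or columns) of any table. Every filling of those lines with the correct sums extends to a valid table, as follows:

1. Choose a spare row and a spare column that are not among the given lines.
2. Fill the remaining entries outside the spare lines arbitrarily.
3. Use the spare column to correct the other rows, and the spare row to correct the other columns.
4. Use the corner entry to correct the spare row.

The spare column is then also correct, because the monomials sum to zero.

An affine surjection preserves uniformity. So the given lines are uniform over their fillings with the correct sums, and the number of such fillings does not depend on the shares. This proves part 3.

Any two constraints come from at most two clauses, and any two clauses on three distinct variables each are simultaneously satisfiable. Apply the argument above to those clauses alone, including the case of a repeated constraint. It shows that $\mu_{uu'}$ has uniform marginals even when the whole formula is unsatisfiable. This proves part 1.

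**Part 4.** A labeling of $V$ determines an assignment to the original variables. Each clause that this assignment violates has a violated constraint, and each constraint has at most $27$ bits. If the formula is $\eta$-unsatisfiable, the value is therefore at most $1-\eta/810$.

**Repetition.** For general $\ell$, take $\ell$-fold products of the questions, labels, maps and distributions $\mu_{uu'}$. Parts 1 and 2 hold coordinatewise. For part 3, use independent copies of the random labeling in the $\ell$ coordinates.

Raz's parallel repetition theorem [26] states that if a two-prover game has bounded answer sets and value bounded away from one, then its $\ell$-fold product has value at most $2^{-\kappa\ell}$, where $\kappa>0$ depends only on those bounds. This gives part 4. ∎
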